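\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[Last-Iterate Complexity of Splitting ADMM]{Last-Iterate Complexity of Two-Block ADMM for Multiple-Block Separable Convex Problems: a $1/K$ Rate and a Cutoff at $m\log m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the primal and dual splitting ADMM of Wang, Hong, Ma and Luo for convex problems with $m$ blocks. The general theory of ADMM bounds the KKT residual of the $K$th iterate by $\mathcal{O}(1/\sqrt K)$, and this order is tight in general. We show that the unmodified methods have last-iterate rate $\mathcal{O}(1/K)$ when the objective is coordinatewise separable and the steps are linearized, or when the blocks have rank one and the steps are exact. No smoothness, strong convexity or error bound is assumed. The constant is universal, and the rate holds after a delay that is independent of the objective. For one coupling constraint, the worst-case relative residual has exact order $1/K+e^{-K/(2m)}/\sqrt{\min\{K,m\}}$, and it is $(1+o(1))/K$ once $K$ passes a sharp threshold at $m\log m$. For exact steps and arbitrary convex blocks we classify all constraint matrices: the worst-case rate is either $\mathcal{O}(1/K)$ or $\Theta(1/\sqrt K)$. The $\mathcal{O}(1/K)$ rate extends to the classical two-block ADMM with coordinatewise separable objectives.
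\end{abstract}

\maketitle

\section{Introduction}\label{secIntro}

We study the convex problem with $m\ge2$ blocks
\begin{equation}\label{P}
\min_{x=(x_1,\dots,x_m)}\ f(x):=\sum_{i=1}^m f_i(x_i),\qquad \hbox{s.t.}\quad Ax:=\sum_{i=1}^m A_ix_i=b,
\end{equation}
where $0\neq A_i\in\R^{\ell\times n_i}$ and each $f_i:\R^{n_i}\to\R\cup\{+\infty\}$ is closed, proper and convex. Constraints on a single block are absorbed into $f_i$. We assume that there is a KKT pair, that is, $(x^*,\lambda^*)$ with $Ax^*=b$ and $A^T\lambda^*\in\partial f(x^*)$.

Two classes of examples motivate this work. In resource allocation, $m$ agents with arbitrary convex costs share one resource, so that $\ell=1$. In basis pursuit, linear programming, entropy maximization and convex network flow, $\ell$ is arbitrary but $f$ is \emph{coordinatewise separable}, i.e., a sum of functions of single coordinates.

Wang, Hong, Ma and Luo \cite{WHML} solve \eqref{P} by rewriting the constraint as $A_ix_i-b/m=y_i$, $\sum_iy_i=0$, and applying the two-block alternating direction method of multipliers (ADMM). Fix $\beta>0$. We call block $i$ \emph{exact} if $G_i=\beta A_i^TA_i$, and \emph{linearized} if $G_i=\tau_iI$ with $\tau_i\ge\beta\|A_i\|^2$. Both versions of their method are contained in the following table.

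\begin{center}
\begin{tabular}{@{}l@{}}\toprule
{\bf\quad Algorithm 1: Primal Splitting ADMM \cite[Algorithm 2]{WHML}}\\ \midrule
\quad Choose $x^0$ and $\lambda_1^0,\dots,\lambda_m^0$. For $k=0,1,2,\dots$ and all $i$, set\\[3pt]
\quad $\bullet$ $y^{k+1}=\arg\min\big\{\sum_j\|A_jx_j^k-\frac bm-y_j-\frac{\lambda_j^k}\beta\|^2:\ \sum_jy_j=0\big\}$,\\[3pt]
\quad $\bullet$ $x_i^{k+1}\in\arg\min f_i(x_i)+\frac\beta2\|A_ix_i-\frac bm-y_i^{k+1}-\frac{\lambda_i^k}\beta\|^2+\frac12\|x_i-x_i^k\|^2_{G_i-\beta A_i^TA_i}$,\\[3pt]
\quad $\bullet$ $\lambda_i^{k+1}=\lambda_i^k-\beta(A_ix_i^{k+1}-\frac bm-y_i^{k+1})$.\\ \bottomrule
\end{tabular}
\end{center}

We assume that the subproblems have solutions. Using the structure of this reformulation, \cite[Theorem 2.2]{WHML} gives an $\mathcal{O}(1/K)$ objective bound for the \emph{average} of $K$ iterates. The experiments in \cite{WHML}, on the other hand, report the \emph{last} iterate, and on basis pursuit they show a marked slowdown for large $m$. This raises a question. For which problems \eqref{P} does the last iterate itself have an $\mathcal{O}(1/K)$ guarantee, and how does the number of blocks enter it?

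The known general bounds are weaker. Two-block ADMM is a proximal point algorithm (PPA) for a monotone operator \cite{EB}, so its $K$th residual is at most $R/\sqrt K$, where $R$ is the initial distance to a solution \cite{BL,HY}. Davis and Yin \cite{DY} proved $o(1/\sqrt K)$ bounds for the residual and the objective error, and showed that the exponent cannot be improved in general. Gu and Yang \cite{GY} found the exact worst case of the PPA. Recently Chen, Sun, Yuan, Zhang and Zhao \cite{CSYZZ} showed that the KKT residual of ADMM can be of order $1/\sqrt K$ even after averaging.

Faster last-iterate rates have required a change of algorithm or additional assumptions. Anchoring and momentum give $\mathcal{O}(1/K)$ \cite{Kim,Lieder}. For the unmodified method this order is known in dimension one \cite{DY}, and for a smooth term with a restricted stepsize \cite{DY2}. Piecewise linear-quadratic problems admit linear convergence \cite{YH}, but the rate depends on the objective and is not uniform even for a fixed matrix. For linear programs, Cole, Hertrich, Tao and V\'egh \cite{CHTV} designed a different first-order method whose complexity is governed by a condition measure of the matrix. We know of no earlier $\mathcal{O}(1/K)$ last-iterate bound for unmodified ADMM that covers all coordinatewise separable convex objectives.

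In this work we prove such a bound and determine when it takes effect. The delay is about $\chi^2\log\chi^2$, where $\chi$ is a classical condition number of the scaled constraint matrix, and $\chi^2=m$ when $\ell=1$. After the delay, the worst-case residual is asymptotic to $R/K$, as it is for the PPA applied to a convex \emph{function}. The proof explains this: the iterates follow those of the PPA applied to the duality gap. We also give matching lower bounds, and show that one coupled exact block of rank two with an arbitrary objective restores the order $1/\sqrt K$.

{\bf Notation}: $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_M^2=x^TMx$, $f^*$ is the conjugate of $f$, and $\mathcal I_S$ is the indicator function of $S$. Logarithms are natural. The letters $C$ and $c_0$ denote positive absolute constants, and $C$ may change from line to line.

Section \ref{secMain} states the results. Section \ref{secEx} constructs the worst-case examples, and Section \ref{secCon} concludes. The upper bounds are proved in the Appendix.

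\section{The Algorithms and Their Last-Iterate Complexity}\label{secMain}

\subsection{Primal Splitting ADMM}

Put
\[
\sigma=\frac\beta m,\qquad \lambda^k=\frac1m\sum_{i=1}^m\lambda_i^k,\qquad G=\hbox{diag}(G_1,\dots,G_m),\qquad M=G-\sigma A^TA .
\]
We have $M\succeq0$ because $\|Ax\|^2\le m\sum_i\|A_ix_i\|^2$. Let $\mu=\lambda^k-\sigma(Ax^k-b)$. The $y$-step gives $A_ix_i^k-b/m-y_i^{k+1}-\lambda_i^k/\beta=-\mu/\beta$ for every $i$. The $x$-step is therefore equivalent to $A^T\mu-G(x^{k+1}-x^k)\in\partial f(x^{k+1})$. Averaging the multiplier updates, we see that the sequences $(x^k,\lambda^k)$ generated by {\bf Algorithm 1} are exactly those satisfying, for $k\ge1$,
\begin{equation}\label{red}
\lambda^k=\lambda^{k-1}-\sigma(Ax^k-b),\qquad A^T\lambda^k-M(x^k-x^{k-1})\in\partial f(x^k).
\end{equation}
The component of $\lambda^k$ in $\ker A^T$ is constant and plays no role. Replacing $\R^\ell$ by $\ran A$, we assume from now on that $A$ has full row rank.

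We use the standard residual and initial distance,
\begin{equation}\label{rR}
r_k^2=\|x^k-x^{k-1}\|_M^2+\sigma\|Ax^k-b\|^2,\qquad R^2=\|x^0-x^*\|_M^2+\frac1\sigma\|\lambda^0-\lambda^*\|^2 .
\end{equation}
The residual controls feasibility, stationarity and the objective error:
\begin{equation}\label{KKT}
\begin{gathered}
\|Ax^k-b\|\le r_k/\sqrt\sigma,\qquad \hbox{dist}(A^T\lambda^k,\partial f(x^k))\le\|M\|^{1/2}r_k,\\
|f(x^k)-f(x^*)|\le(R+\|\lambda^*\|/\sqrt\sigma)\,r_k .
\end{gathered}
\end{equation}
For the last bound, the subgradient inequalities at $x^*$ and $x^k$ give
\begin{align*}
0&\le f(x^k)-f(x^*)-\ip{\lambda^*}{Ax^k-b}\\
&\le\ip{\lambda^k-\lambda^*}{Ax^k-b}-\ip{M(x^k-x^{k-1})}{x^k-x^*}\le Rr_k,
\end{align*}
since the distance in \eqref{rR} does not increase along the iterates; see \eqref{fejer}.

\medskip
\noindent{\bf Assumption (S).} Every block is of one of the following types:
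\begin{itemize}
\item[(a)] it is exact and $A_i$ has rank one;
\item[(b)] it is linearized and $f_i$ is coordinatewise separable;
\item[(c)] it is exact and $\ran A_i\cap\sum_{j\ne i}\ran A_j=\{0\}$.
\end{itemize}
In types (a) and (c) the function $f_i$ is arbitrary. Type (c) is the degenerate case in which the constraint alone determines $A_ix_i$. It is included so that Theorem \ref{thmDich} is a complete classification.

Next we scale the matrix. For an exact block, let the columns of $O_i$ be an orthonormal basis of $\ran A_i$. Define
\[
(E_i,\bar A_i)=\begin{cases}\big(\sqrt\beta\,O_i^TA_i,\ O_i/\sqrt m\big)&\hbox{for an exact block},\\[2pt]
\big(\sqrt{\tau_i}\,I,\ \sqrt{\sigma/\tau_i}\,A_i\big)&\hbox{for a linearized block}.\end{cases}
\]
Let $E=\hbox{diag}(E_1,\dots,E_m)$ and $\bar A=[\bar A_1,\dots,\bar A_m]$, and let $n$ be the number of columns of $\bar A$. Both matrices have full row rank, and
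\[
E^TE=G,\qquad \bar AE=\sqrt\sigma A,\qquad\|\bar A\|\le1 .
\]
A \emph{basis} is a set $J$ of $\ell$ columns for which $\bar A_J$ is nonsingular. Define
\begin{equation}\label{chi}
\chi=\max_{J\ \rm basis}\|\bar A_J^{-1}\|\ge1,\qquad L=\chi^2+1,\qquad
\Phi(K)=\frac1K+\frac{e^{-K/(2\chi^2)}}{\min\{\sqrt K,\chi\}} .
\end{equation}
The number $\chi$ is the condition measure studied by Stewart \cite{St} and Todd \cite{Todd}. It does not depend on $f$ or $b$.

Finally, fix $A$, $\beta$ and $G$. Let $W_K$ be the supremum of $r_K/R$ over all $b$, all objectives that are coordinatewise separable on the linearized blocks, and all runs and KKT pairs with $R>0$. Our main result is the following.

\begin{theorem}\label{thmMain}
Suppose that Assumption (S) holds. For any $\beta>0$ and any starting point, {\bf Algorithm 1} has the following properties.
\begin{itemize}
\item[1.] For every $K>L\log L$,
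\[
r_K\le\frac{6R}{K-L\log L}.
\]
\item[2.] For every $K\ge1$, we have $r_K\le C\,\Phi(K)R$.
\item[3.] For every $\varepsilon>0$ there is a number $K_\varepsilon$, depending only on $\varepsilon$, such that
\[
r_K\le(1+\varepsilon)\frac RK\qquad\hbox{whenever}\quad K\ge\max\{K_\varepsilon,\ (1+\varepsilon)L\log L\}.
\]
\item[4.] If $n>\ell$, then $W_K\ge1/K$ for all $K\geq 1$, and $W_K\ge c_0\Phi(K)$ for all $K\ge\chi^2$.
\end{itemize}
\end{theorem}
\noindent{\bf Proof}. Parts 1--3 are proved in the {\bf Appendix}, and part 4 in Section \ref{secEx}.\hfill$\square$

\medskip
By part 1, $\lceil L\log L+6/\epsilon\rceil$ iterations give $r_K\le\epsilon R$, whereas the general theory requires order $1/\epsilon^2$. Parts 2 and 4 determine the order of $W_K$, $K\geq\chi^2$, for each individual matrix. The case $n=\ell$ excluded in part 4 is the one where the constraint alone determines $Ex$. For one coupling constraint we obtain the order for all $K$ and $m$.

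\begin{corollary}\label{corOne}
Let $\ell=1$ and let all blocks be exact. Then, for all $K\geq1$ and $m\geq2$,
\[
c_0\left(\frac1K+\frac{e^{-K/(2m)}}{\sqrt{\min\{K,m\}}}\right)\le W_K\le C\left(\frac1K+\frac{e^{-K/(2m)}}{\sqrt{\min\{K,m\}}}\right).
\]
Moreover, if $m\to\infty$ and $K/(m\log m)\to t\in(0,\infty)$, then $KW_K\to\infty$ for $t<1$, and $KW_K\to1$ for $t>1$.
\end{corollary}

The next theorem shows that, for exact steps, Assumption (S) is also necessary.

\begin{theorem}\label{thmDich}
Let all blocks be exact, so that $W_K$ is a worst case over arbitrary closed proper convex $f_1,\dots,f_m$.
\begin{itemize}
\item[1.] If every block of rank at least two is of type (c), then $W_K=\mathcal O(1/K)$.
\item[2.] Otherwise, $W_K^2=\frac1K(1-\frac1K)^{K-1}$ for all sufficiently large $K$.
\end{itemize}
\end{theorem}

Corollary \ref{corOne} and Theorem \ref{thmDich} are proved in Section \ref{secEx}.

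\subsection{Dual Splitting ADMM and Classical ADMM}

Consider the dual splitting ADMM \cite[Algorithm 3]{WHML} with penalty $1/\beta$. Its multipliers satisfy $t_i^k=-A_ix_i^k$ for $k\ge1$. Let $\lambda^k$ denote the mean of its local copies $\lambda_i^k$. After substituting for $t_i^k$, its central variable equals $\mu=\lambda^k-\sigma(Ax^k-b)$, and its other steps read
\[
A^T\mu-G(x^{k+1}-x^k)\in\partial f(x^{k+1}),\qquad\lambda_i^{k+1}=\mu-\beta A_i(x_i^{k+1}-x_i^k).
\]
These relations give \eqref{red} again, an instance of the self-duality of ADMM \cite{YY}. Hence our bounds hold for the dual splitting ADMM, counted from its first iterate.

Part 1 of Theorem \ref{thmMain} also extends to other splittings. Write $w=(x,\lambda)$ and $\mathcal T(w)=(\partial f(x)-A^T\lambda)\times\{Ax-b\}$.

\begin{corollary}\label{corGen}
Let $f$ be coordinatewise separable, let $F$ be any matrix, and suppose that $F^TF(w^{k-1}-w^k)\in\mathcal T(w^k)$ for $k\ge1$. There is $K_0$, depending only on $A$ and $F$, such that
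\[
\|F(w^K-w^{K-1})\|\le\frac{6\|F(w^0-w^*)\|}{K-K_0}\qquad\hbox{for all }K>K_0 .
\]
\end{corollary}
\noindent{\bf Proof}. See the {\bf Appendix}.\hfill$\square$

\medskip
For the classical ADMM with $m=2$, take $w^k=(x_1^{k+1},x_2^k,\lambda^k)$ and $Fw=(\lambda-\beta A_1x_1)/\sqrt\beta$. With $\rho^k=A_1x_1^{k+1}+A_2x_2^k-b$, the multiplier update gives $F(w^{k-1}-w^k)=\sqrt\beta\rho^k$. The optimality conditions of the two subproblems give $F^T(\sqrt\beta\rho^k)=(-\beta A_1^T\rho^k,0,\rho^k)\in\mathcal T(w^k)$. Thus the last-iterate KKT residual of the classical ADMM is $\mathcal O(1/K)$ for arbitrary $A_1,A_2$ and coordinatewise separable $f_1,f_2$.

\subsection{Discussions}

The reductions in our proof are known. The relation of {\bf Algorithm 1} to Spingarn's partial inverse method \cite{Sp} is discussed in \cite{WHML}, and we treat linearized blocks by the padding device of O'Connor and Vandenberghe \cite{OV}. Lemma \ref{lemProx} is a version of the proximity arguments of Cook, Gerards, Schrijver and Tardos \cite{CGST} and of Hochbaum and Shanthikumar \cite{HS}. The rotation in Section \ref{secRot} is the familiar behavior of Douglas--Rachford splitting on two subspaces \cite{BBNPW}, which also underlies lower bounds in \cite{DY,GY}.

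The new step is Lemma \ref{lemShadow}. It shows that each step $g$ of the algorithm is an exact subgradient of the duality gap at a point within distance $\chi\|g\|$ of the iterate. This error in position is paired only with the \emph{difference} of two consecutive steps. The squares of these differences have a telescoping bound, so $\chi$ delays the rate without multiplying it.

The size of the delay varies widely. For flows on a connected network with $\nu$ nodes and one exact block for each of $m$ arcs, the bases are the spanning trees. The smallest positive Laplacian eigenvalue of a tree is at least $4/\nu^2$, so $\chi^2\le m\nu^2/2$. For dense random matrices $\chi$ can be very large, and our worst-case bounds do not predict the iteration counts in \cite{WHML}. Note also that the norms in \eqref{rR} depend on $m$, as \eqref{KKT} makes explicit. The two matrix models in \cite{WHML} contain spectral functions and do not satisfy Assumption (S).

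\section{Worst-Case Examples}\label{secEx}

In this section $b=0$ and $(x^*,\lambda^*)=(0,0)$.

\subsection{A Weighted Basis Pursuit Problem}\label{secBP}
Suppose that $n>\ell$. Take a unit vector $v\in\ker\bar A$ and let $f(x)=K^{-1}\sum_j|v_j|\,|(Ex)_j|$. Choose $x^0$ with $Ex^0=v$. Then $Ax^0=0$ and $Mx^0=E^Tv$. Hence $x^k=(1-k/K)x^0$ and $\lambda^k=0$ satisfy \eqref{red} for $1\le k\le K$. Here $R=1$ and $r_K=1/K$, so $W_K\ge1/K$.

\subsection{A Subspace Feasibility Problem}\label{secRot}
Let $U\subseteq\R^n$ be a product of subspaces, one for each block, and let $f(x)=\mathcal I_U(Ex)$. Let $s\in(0,1)$ be a singular value of $\bar A$ restricted to $U$. There are unit vectors $v\in U$ and $e\in\R^\ell$ with $\bar Av=se$ and $\bar A^Te-sv\in U^\perp$. Sequences with $Ex^k=\alpha_kv$ and $\lambda^k=\sqrt\sigma\gamma_ke$ satisfy \eqref{red} provided that
\[
\gamma_k=\gamma_{k-1}-s\alpha_k,\qquad (1-s^2)(\alpha_k-\alpha_{k-1})=s\gamma_k .
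\]
For the complex numbers $\zeta_k=\sqrt{1-s^2}\,\alpha_k+{\rm i}\gamma_k$, this says $\zeta_{k-1}=(1+{\rm i}s/\sqrt{1-s^2})\zeta_k$. Since $R=|\zeta_0|$ and $r_k=|\zeta_{k-1}-\zeta_k|$, we obtain
\begin{equation}\label{rot}
r_K/R=s(1-s^2)^{(K-1)/2}.
\end{equation}

\noindent{\bf Proof of Theorem \ref{thmMain}, part 4}. Section \ref{secBP} gives $W_K\ge1/K$. Suppose that $\chi^2\ge2$ and $\chi^2\le K\le\chi^4$. Let $U$ be the coordinate subspace of a basis attaining the maximum in \eqref{chi}, and take $s=1/\chi$. Since $\log(1-t)\ge-t-t^2$ on $[0,1/2]$, \eqref{rot} gives $W_K\ge e^{-1/2}\chi^{-1}e^{-K/(2\chi^2)}$. Together the two bounds give $W_K\geq c_0\Phi(K)$. If $\chi^2<2$ or $K>\chi^4$, then $e^{-K/(2\chi^2)}\le e^{-\sqrt K/4}\le C/K$, so the bound $1/K$ suffices.\hfill$\square$

\medskip
\noindent{\bf Proof of Corollary \ref{corOne}}. Here $\bar A$ is a row of $m$ entries $\pm m^{-1/2}$, so $\chi^2=m$. Everything follows from Theorem \ref{thmMain} except the lower bound for $K<m$. In that range let $U$ be spanned by $j=\lceil m/(4K)\rceil$ coordinate vectors. Then $s^2=j/m$ satisfies $1/(4K)\le s^2\le\min\{3/4,5/(4K)\}$. Since $\log(1-t)\ge-2t$ on $[0,3/4]$, \eqref{rot} gives $W_K\ge e^{-5/4}/(2\sqrt K)$.\hfill$\square$

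\subsection{A Block of Rank Two}
\noindent{\bf Proof of Theorem \ref{thmDich}}. Part 1 follows from Theorem \ref{thmMain}. For part 2, Gu and Yang \cite{GY} proved that the $K$th step of the PPA for a maximal monotone operator has squared length at most $\frac1K(1-\frac1K)^{K-1}R^2$. This applies by \eqref{ppa}, whose derivation does not use Assumption (S). By \eqref{rot}, it remains to find $U$ with $s^2=1/K$.

Put $Y_i=\ran A_i$. We may assume that $\dim Y_1\ge2$ and $Y_1\cap\sum_{i\ge2}Y_i\ne\{0\}$. Let subspaces $U_i\subseteq Y_i$, $i\ge2$, grow from $\{0\}$ to $Y_i$, adding one dimension to one of them at a time. Put $Y=\sum_{i\ge2}U_i$. At each step $\dim(Y_1\cap Y)$ increases by at most one, so we can stop when it equals one. Let $e$ span $Y_1\cap Y$, choose $e'\in Y_1\setminus Y$, and let $U_1$ be the line spanned by $e+te'$.

For $U=\prod_iO_i^TU_i$, the squared positive singular values of $\bar A$ on $U$ are the positive eigenvalues of $m^{-1}\sum_i\Pi_{U_i}$, where $\Pi$ denotes orthogonal projection. This matrix is continuous in $t$. Its rank is $\dim Y$ at $t=0$ and $\dim Y+1$ at $t=1$. Its $(\dim Y+1)$th largest eigenvalue therefore takes every sufficiently small positive value, including $1/K$ for large $K$.\hfill$\square$

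\section{Conclusion}\label{secCon}

Under Assumption (S), the splitting ADMMs of \cite{WHML} reach an $\mathcal O(1/K)$ KKT residual and objective error without averaging or acceleration. The worst-case residual is asymptotic to $R/K$ after a delay determined by the scaled constraint matrix. For $m$ agents sharing one resource, this delay is $m\log m$. With exact steps and arbitrary objectives, every matrix outside Assumption (S) has the same worst case as a general monotone inclusion for large $K$. The examples showing this depend on $K$, and they leave open the rates for particular objectives such as the nuclear norm.

\section{Appendix}

Replace $f(x)$ by $f(x^*+x)-f(x^*)-\ip{\lambda^*}{Ax}$ and translate the iterates. This preserves \eqref{red}, \eqref{rR} and Assumption (S). We may thus assume that $b=0$, $(x^*,\lambda^*)=(0,0)$ and $f\ge f(0)=0$. Put $\kappa=\sqrt{\chi^2-1}$.

\medskip
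\noindent{\bf The partial inverse form}. Let $\varphi=(f^*\circ E^T)^*$ on $\R^n$. Both $\varphi$ and $\varphi^*=f^*\circ E^T$ are closed, convex, nonnegative and zero at the origin. If $E^Tv\in\partial f(x)$, then $x\in\partial f^*(E^Tv)$, so $Ex\in\partial\varphi^*(v)$, and hence $v\in\partial\varphi(Ex)$. Under Assumption (S), $\varphi$ and $\varphi^*$ are sums of functions of single coordinates and of one function for each block of type (c).

Define
\[
B=[\bar A,\ (I-\bar A\bar A^T)^{1/2}],\qquad V=\ker B,\qquad Q=B^TB,\qquad P=I-Q .
\]
Since $BB^T=I$, the matrices $P$ and $Q$ are the orthogonal projections onto $V$ and $V^\perp$. On $\R^n\times\R^\ell$ let $\phi(\xi_1,\xi_2)=\varphi(\xi_1)+\mathcal I_{\{0\}}(\xi_2)$, so that $\phi^*(u_1,u_2)=\varphi^*(u_1)$. The partial inverse $T$ of $\partial\phi$ is defined by
\[
g\in T(z)\quad\Longleftrightarrow\quad Qz+Pg\in\partial\phi(Pz+Qg).
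\]
It is maximal monotone \cite{Sp}, and $0\in T(0)$.

Set $\xi^k=(Ex^k,0)$, $z^k=P\xi^k+B^T\lambda^k/\sqrt\sigma$ and $g^k=z^{k-1}-z^k$. Note that $B(Ex,0)=\sqrt\sigma Ax$ and $[E^T,0]P(Ex,0)=Mx$. By \eqref{red},
\[
Pz^k+Qg^k=\xi^k,\qquad [E^T,0](Qz^k+Pg^k)=A^T\lambda^k-M(x^k-x^{k-1})\in\partial f(x^k).
\]
Consequently
\begin{equation}\label{ppa}
g^k\in T(z^k),\qquad\|g^k\|=r_k,\qquad\|z^0\|=R .
\end{equation}
Monotonicity gives $\ip{g^k}{z^k}\ge0$ and $\ip{g^k-g^{k+1}}{g^{k+1}}\ge0$. Therefore
\begin{equation}\label{fejer}
\|z^k\|^2+r_k^2\le\|z^{k-1}\|^2,\qquad\|g^k-g^{k+1}\|^2\le r_k^2-r_{k+1}^2 .
\end{equation}
In particular $r_k$ is nonincreasing, $\sum_kr_k^2\le R^2$, and $r_k\le R/\sqrt k$.

\medskip
\noindent{\bf Comparison with the duality gap}. Let $\mathcal N\subseteq\R^n$ be a subspace. Call a point of $c+\mathcal N$ \emph{basic} if its support contains the support of no nonzero vector of $\mathcal N$. There is at most one basic point with a given support.

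\begin{lemma}\label{lemProx}
Let $\psi$ be closed, proper, convex and coordinatewise separable. Suppose that $a\in\dom\psi$ minimizes $\psi$ on $a+\mathcal N$, and that $a+c+\mathcal N$ meets $\dom\psi$. Then $\psi$ attains its minimum on $a+c+\mathcal N$ at a point $a+s$, where $s$ is a convex combination of basic points of $c+\mathcal N$.

The same holds if $\psi$ is a sum of functions of disjoint groups of coordinates, provided that on each group of size at least two, either all vectors of $\mathcal N$ vanish or all vectors of $\mathcal N^\perp$ vanish.
\end{lemma}
\noindent{\bf Proof}. Take $w\in(a+c+\mathcal N)\cap\dom\psi$. Let $s$ have least norm among the points of $c+\mathcal N$ with each $s_j$ between $0$ and $w_j-a_j$; the point $w-a$ is one of them. Convexity in each coordinate gives
\[
\psi(a+s)+\psi(w-s)\le\psi(a)+\psi(w).
\]
This remains true in the grouped case. Indeed, $s=w-a$ on a group where $\mathcal N$ vanishes, and $s=0$, by minimality, on a group where $\mathcal N^\perp$ vanishes. Since $w-s\in a+\mathcal N$, we conclude that $\psi(a+s)\le\psi(w)$.

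Consider the polyhedron of points $s'\in c+\mathcal N$ that vanish off the support of $s$ and satisfy $s'_js_j\ge0$ for all $j$. If it had a recession direction $v\neq0$, then $s-tv$ would contradict the choice of $s$ for small $t>0$. It is therefore bounded, and its vertices are basic. Thus $s$ lies in the convex hull of the basic points. This hull is compact and independent of $w$, so lower semicontinuity completes the proof.\hfill$\square$

\medskip
The duality gap is the closed convex function
\[
H(z)=\phi(Pz)+\phi^*(Qz),\qquad H\ge H(0)=0 .
\]

\begin{lemma}\label{lemShadow}
Suppose that Assumption (S) holds.
\begin{itemize}
\item[1.] If $g\in T(z)$, then $g\in\partial H(\hat z)$ for some $\hat z$ with $\|\hat z-z\|\le\kappa\|g\|$.
\item[2.] If $g\in\partial H(z)$, then $g\in T(\tilde z)$ for some $\tilde z$ with $\|\tilde z-z\|\le\kappa\|g\|$.
\end{itemize}
\end{lemma}
\noindent{\bf Proof}. Let $J$ be a basis. If $\xi\in\R^{n+\ell}$ is supported on $J$, then $\|\xi\|\le\chi\|B\xi\|=\chi\|Q\xi\|$, and so
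\begin{equation}\label{bas1}
\|P\xi\|\le\kappa\|Q\xi\|.
\end{equation}
If $u\in\R^{n+\ell}$ vanishes on $J$, choose $\xi$ supported on $J$ with $Q\xi=Qu$. Then $0=\ip\xi u=\|Qu\|^2+\ip{P\xi}{Pu}$, and \eqref{bas1} yields
\begin{equation}\label{bas2}
\|Qu\|\le\kappa\|Pu\|.
\end{equation}

Write $p=Pg$ and $q=Qg$. For $c\in V^\perp$, let $\mathcal X(c)$ be the set of minimizers, with finite value, of $\phi-\ip p\cdot$ on $c+V$. For $c\in V$, let $\mathcal U(c)$ be the corresponding set for $\phi^*-\ip q\cdot$ on $c+V^\perp$. We claim the following.
\begin{itemize}
\item[(P)] If $\xi\in\mathcal X(c)$, $c'\in V^\perp$, and $c'+V$ meets $\dom\phi$, then some $\xi'\in\mathcal X(c')$ satisfies $\|P(\xi'-\xi)\|\le\kappa\|c'-c\|$.
\item[(D)] If $u\in\mathcal U(c)$, $c'\in V$, and $c'+V^\perp$ meets $\dom\phi^*$, then some $u'\in\mathcal U(c')$ satisfies $\|Q(u'-u)\|\le\kappa\|c'-c\|$.
\end{itemize}
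Vectors of $\ker\bar A$ vanish on every block of type (c), so Lemma \ref{lemProx} is available for both $\mathcal N=\ker\bar A$ and $\mathcal N=\ran\bar A^T$.

For (P), apply it to $\varphi$ minus a linear function, with $\mathcal N=\ker\bar A$. Each basic point is supported on a basis. Thus $\xi'-\xi$ is a convex combination of vectors that satisfy \eqref{bas1} and have $Q$-component $c'-c$.

For (D), choose $a\in\R^n$ with $Q(a,0)=q$. On each coset of $V^\perp$ the objective equals $\varphi^*(u_1)-\ip a{u_1}$ up to a constant, and $u\mapsto u_1$ maps this coset bijectively onto a coset of $\mathcal N=\ran\bar A^T$. Each basic point for this $\mathcal N$ vanishes on a basis. Thus $u'-u$ is a convex combination of vectors that satisfy \eqref{bas2} and have $P$-component $c'-c$. This proves the claims.

By the definition of $H$, we have $g\in\partial H(z)$ if and only if $Pz\in\mathcal X(0)$ and $Qz\in\mathcal U(0)$. If $g\in T(z)$, then $Pz+q\in\mathcal X(q)$ and $Qz+p\in\mathcal U(p)$. Apply (P) and (D) with $c'=0$ and put $\hat z=\xi'+u'$. Then $\|\hat z-z\|^2\le\kappa^2(\|q\|^2+\|p\|^2)$, which proves part 1.

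Now let $g\in\partial H(z)$. Define the convex function $\omega(c)=\inf_{c+V}(\phi-\ip p\cdot)$ on $V^\perp$. By (P), whenever $\omega(c)<\infty$ the infimum is attained at some $\xi$ with $\|P\xi-Pz\|\le\kappa\|c\|$. These minimizers stay bounded when $c$ does, so $\omega$ is proper and lower semicontinuous. Its conjugate on $V^\perp$, namely $\omega^*(e)=\phi^*(p+e)$, is therefore proper.

Hence (D) provides $u=p+e\in\mathcal U(p)$ with $\|e-Qz\|\le\kappa\|p\|$. Since $e$ minimizes $\omega^*-\ip q\cdot$, we have $\omega(q)=\ip qe-\omega^*(e)<\infty$. Then (P) provides $\xi\in\mathcal X(q)$ with $\|P\xi-Pz\|\le\kappa\|q\|$, and
\[
\phi(\xi)+\phi^*(u)=\ip p\xi+\ip qe=\ip\xi u .
\]
Thus $u\in\partial\phi(\xi)$, and part 2 holds with $\tilde z=P\xi+e$.\hfill$\square$

\medskip
For each $k\ge1$ choose $\hat z^k$ for $g^k\in T(z^k)$ as in Lemma \ref{lemShadow}, and put
\[
\Gamma_k=H(\hat z^k)+\ip{g^k}{z^k-\hat z^k}.
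\]
Then, for every $v$,
\begin{equation}\label{Gam}
H(\hat z^k)-\kappa r_k^2\le\Gamma_k\le H(v)+\ip{g^k}{z^k-v}.
\end{equation}

\begin{lemma}\label{lemDesc}
For $k\ge1$ and $1\le j\le K$,
\begin{gather}
r_{k+1}^2\le\Gamma_k-\Gamma_{k+1}+\kappa r_k\sqrt{r_k^2-r_{k+1}^2},\label{desc}\\
\sum_{i=j}^Kr_i^2\le Lr_j^2+2\big(\Gamma_j-H(\hat z^K)\big)\le Lr_j^2+2Rr_j .\label{tail}
\end{gather}
\end{lemma}
\noindent{\bf Proof}. Using \eqref{Gam} at index $k+1$ with $v=\hat z^k$, we obtain
\[
\Gamma_{k+1}\le\Gamma_k-r_{k+1}^2+\ip{g^{k+1}-g^k}{z^k-\hat z^k}.
\]
Together with \eqref{fejer} this gives \eqref{desc}. Next,
\[
2\kappa r_k\sqrt{r_k^2-r_{k+1}^2}\le r_k^2+\kappa^2(r_k^2-r_{k+1}^2)=r_{k+1}^2+\chi^2(r_k^2-r_{k+1}^2).
\]
Hence $r_{k+1}^2\le(2\Gamma_k+\chi^2r_k^2)-(2\Gamma_{k+1}+\chi^2r_{k+1}^2)$. Sum over $j\le k<K$ and add $r_j^2$ to both sides. Since $\chi^2\ge2\kappa$, \eqref{Gam} gives $2\Gamma_K+\chi^2r_K^2\ge2H(\hat z^K)$, and the first inequality of \eqref{tail} follows. The second follows from $H\ge0$ and \eqref{Gam} with $v=0$.\hfill$\square$

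\medskip
If $R=0$, then all $r_k$ vanish. Otherwise, replacing $f(x)$ by $R^{-2}f(Rx)$ and dividing the iterates by $R$, we may assume from now on that $R=1$.

\medskip
\noindent{\bf Proof of Theorem \ref{thmMain}, part 1}. Let $\Delta=K-L\log L$. Since $r_K\le1$, we may assume that $\Delta\ge3$, and also that $r_K>0$. For $j\le K$ put $S_j=\sum_{i=j}^Kr_i^2$, and define $t_j>0$ by $Lt_j^2+2t_j=S_j$. Then $t_1\le L^{-1/2}$, and $t_j\le r_j$ by \eqref{tail}. For $j<K$,
\[
t_j^2\le S_j-S_{j+1}\le2(Lt_j+1)(t_j-t_{j+1}).
\]
The function $\Psi(t)=2/t-2L\log t$ is convex, with $\Psi'(t)=-2(Lt+1)/t^2$. Therefore $\Psi(t_{j+1})\ge\Psi(t_j)+1$. Using $\Psi(t_1)\ge L\log L$ and $\log t\le t-1$, we obtain
\[
N:=j-1-L\log L\le\frac2{t_j}+2L\log\frac1{Lt_j}\le\frac4{t_j}-2L .
\]
Choose $j$ with $|N-\Delta/2|\le1/2$; then $N>0$ and $1\le j\le K$. It follows that $t_j\le4/(N+2L)$ and
\[
(\Delta-N)r_K^2\le S_j\le\frac{8(N+4L)}{(N+2L)^2}\le\frac8N .
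\]
Thus $r_K^2\le32/(\Delta^2-1)\le36/\Delta^2$.\hfill$\square$

\medskip
Parts 2 and 3 need two more lemmas. The first gives the exact exponent during the delay.

\begin{lemma}\label{lemExp}
Let $a\ge0$ and $1\le k\le K$. Suppose that $\sum_{i=j}^Kr_i(r_i-a)\le Lr_j(r_j+a)$ for $k\le j\le K$. Then
\[
r_K\le4a+25\,r_k\,e^{-(K-k)/(2L)}.
\]
\end{lemma}
\noindent{\bf Proof}. We may assume that $r_K>4a$ and $K-k\ge L$. Put $Z_j=\sum_{i=j}^Kr_i(r_i-a)$ and $k'=K-\lfloor L\rfloor$. Then $Z_j\le2Lr_j^2$ and $Z_{k'}\ge Lr_K^2/2$. For $k\le j<k'$,
\begin{equation}\label{Zrec}
Z_{j+1}\le Z_j\Big(1-\frac{r_j-a}{L(r_j+a)}\Big)\le Z_j\exp\Big(-\frac1L+\frac{2a}{Lr_j}\Big).
\end{equation}
Since $2a/r_j\le1/2$, this gives $Z_{k'}\le Z_je^{-(k'-j)/(2L)}$, and so $r_j\ge\frac12r_Ke^{(k'-j)/(4L)}$. Consequently $\sum_{j=k}^{k'-1}2a/r_j\le4L$. Using \eqref{Zrec} again, we find $Z_{k'}\le e^{5-(K-k)/L}Z_k$. Thus $r_K^2\le4e^5r_k^2e^{-(K-k)/L}$, and $4e^5<25^2$.\hfill$\square$

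\medskip
By \eqref{tail}, the lemma applies with $a=2/L$ and $k=\lceil L\rceil$. Since $r_k\le L^{-1/2}$, we obtain
\begin{equation}\label{early}
r_K\le C\big(L^{-1}+L^{-1/2}e^{-K/(2L)}\big)\qquad\hbox{for all }K\ge L .
\end{equation}
The second lemma improves the estimate $\Gamma_j\le r_j$ by comparison with the PPA for $H$.

\begin{lemma}\label{lemTrack}
Let $1\le h<k\le K$, $\delta=1/(k-h)$ and $D=\sqrt{4\kappa r_h(1+\log K)}$. Then, for $k\le j\le K$,
\[
\Gamma_j-H(\hat z^K)\le\delta\sum_{i=j+1}^Kr_i+\delta\kappa r_K+D(r_j+\delta).
\]
\end{lemma}
\noindent{\bf Proof}. Start the PPA for $H$ at $v^h=z^h$, so that $d^i:=v^{i-1}-v^i\in\partial H(v^i)$ for $i>h$. We first recall the classical estimate $\|d^j\|\le1/(j-h)$ for $j>h$; cf.\ \cite{BL,Gu}. The norms $\|d^i\|$ are nonincreasing and $H(v^{i-1})\ge H(v^i)+\|d^i\|^2$. Thus $H(v^i)\ge(j-i)\|d^j\|^2$ for $h<i\le j$. Moreover,
\[
2H(v^i)+\|d^i\|^2\le2\ip{d^i}{v^i}+\|d^i\|^2=\|v^{i-1}\|^2-\|v^i\|^2 .
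\]
Summing over $h<i\le j$ gives $(j-h)^2\|d^j\|^2\le1$.

Now combine part 1 of Lemma \ref{lemShadow} with the monotonicity of $\partial H$, and part 2 with the monotonicity of $T$. The better of the two resulting bounds is
\[
\ip{g^i-d^i}{z^i-v^i}\ge-\kappa\min\{r_i,\|d^i\|\}\,\|g^i-d^i\|\ge-2\kappa r_i\|d^i\| .
\]
Since $z^{i-1}-v^{i-1}=(z^i-v^i)+(g^i-d^i)$, it follows that
\[
\|z^i-v^i\|^2\le\|z^{i-1}-v^{i-1}\|^2+\frac{4\kappa r_h}{i-h}.
\]
Hence $\|z^j-v^j\|\le D$ for $h\le j\le K$. For $k\le j\le K$, \eqref{Gam} gives $\Gamma_j\le H(v^j)+Dr_j$, while
\[
H(v^j)-H(\hat z^K)\le\ip{d^j}{v^j-\hat z^K}\le\delta\Big(D+\sum_{i=j+1}^Kr_i+\kappa r_K\Big).
\]
Adding these inequalities proves the lemma.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{thmMain}, part 2}. For $K\le L$ use $r_K\le K^{-1/2}$, and for $K\ge2L\log L$ use part 1. In the remaining range,
\[
\frac K{2\chi^2}-\frac K{2L}\le\frac{\log L}{\chi^2}\le1,
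\]
so it suffices to prove
\begin{equation}\label{goal}
r_K\le C\big(K^{-1}+L^{-1/2}e^{-K/(2L)}\big).
\end{equation}
If $L\le K\le L\log L$, then $e^{-K/(2L)}\ge L^{-1/2}$, and \eqref{goal} follows from \eqref{early}.

It remains to treat $L\log L\le K\le2L\log L$. We may assume that $\log L\ge4$, since otherwise $K$ is bounded by an absolute constant. Take $h=\lceil K/4\rceil\ge L$ and $k=\lceil K/2\rceil$ in Lemma \ref{lemTrack}. By \eqref{early}, $r_h\le CL^{-5/8}$. Therefore
\[
\delta\le \frac CK,\qquad D\le CL^{-1/16}\sqrt{\log L}\le \frac C{\log L}\le \frac{CL}K .
\]
If $r_K\le\delta$ we are done. Otherwise, \eqref{tail} and Lemma \ref{lemTrack} give, for $k\le j\le K$,
\[
\sum_{i=j}^Kr_i(r_i-2\delta)\le Lr_j^2+(2\delta\kappa+4D)r_j .
\]
Thus Lemma \ref{lemExp} applies with $a=2\delta+4D/L\le C/K$. Bounding $r_k$ by \eqref{early}, we obtain
\[
r_K\le C\big(K^{-1}+L^{-1}e^{-K/(4L)}+L^{-1/2}e^{-K/(2L)}\big).
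\]
The middle term is at most $4/K$, which proves \eqref{goal}.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{thmMain}, part 3}. Fix $\eta\in(0,1/4)$ with $(1-2\eta)(1+\varepsilon)>1$. Let $K\to\infty$ subject to $K\ge(1+\varepsilon)L\log L$. The problem may vary with $K$; all $\mathcal O$ and $o$ estimates below depend only on $\varepsilon$ and $\eta$. We have $L\le\max\{\sqrt K,2K/\log K\}$, so $\kappa=o(\sqrt K)$.

Take $h=\lceil\eta K\rceil$ and $k=\lceil(1-\eta)K\rceil$ in Lemma \ref{lemTrack}. Part 1 gives $r_k=\mathcal O(1/K)$. We also have $D=o(1)$. Indeed, if $L\le\sqrt K$, part 1 gives $r_h=\mathcal O(1/K)$. If $L>\sqrt K$, then $h\ge L$ for large $K$, and \eqref{early} gives $\kappa r_h\le CL^{-\eta/2}\le CK^{-\eta/4}$.

Sum \eqref{desc} from $k$ to $K-1$. By the Cauchy--Schwarz inequality, the square-root terms contribute at most $\kappa r_k^2\sqrt K$. Using \eqref{Gam} and Lemma \ref{lemTrack}, we find
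\[
\sum_{i=k+1}^Kr_i(r_i-\delta)\le\kappa r_k^2(\sqrt K+1)+\delta\kappa r_K+D(r_k+\delta)=o(1/K).
\]
If $r_K>\delta$, the left side is at least $(K-k)\delta(r_K-\delta)$, and $(K-k)\delta\ge\eta/2$ for large $K$. In either case,
\[
r_K\le\delta+o(1/K)=\frac{1+o(1)}{(1-2\eta)K},
\]
which is at most $(1+\varepsilon)/K$ for large $K$.\hfill$\square$

\medskip
\noindent{\bf Proof of Corollary \ref{corGen}}. Normalize as before, so that $w^*=0$, $b=0$ and $f\ge f(0)=0$. Put
\[
\mathcal H(x,\lambda)=f(x)+\mathcal I_{\ker A}(x)+f^*(A^T\lambda),
\]
so that $\mathcal H\ge\mathcal H(0)=0$. Let $\chi_A$ be the largest norm of the inverse of a nonsingular $\ell\times\ell$ submatrix of $A$.

Suppose that $(p,q)\in\mathcal T(x,\lambda)$. Then $x$ minimizes $f-\ip p\cdot$ on $x+\ker A$, and $A^T\lambda+p$ minimizes $f^*-\ip x\cdot$. By Lemma \ref{lemProx}, these two functions have minimizers $\hat x$ on $\ker A$ and $A^T\hat\lambda$ on $\ran A^T$, respectively. Here $x-\hat x$ is a convex combination of vectors $A_J^{-1}q$, extended by zeros, and $\hat\lambda-\lambda$ is a convex combination of vectors $A_J^{-T}p_J$. Since $Ax=q$, we obtain $(p,q)\in\partial\mathcal H(\hat w)$ and $\|\hat w-w\|\le\chi_A\|(p,q)\|$.

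Set $z^k=Fw^k$, $g^k=z^{k-1}-z^k$, $r_k=\|g^k\|$ and $R=\|z^0\|$. Apply the preceding paragraph to $F^Tg^k\in\mathcal T(w^k)$, and put $\hat z^k=F\hat w^k$. Then $\|z^k-\hat z^k\|\le\kappa r_k$ with $\kappa=\chi_A\|F\|^2$. Monotonicity of $\mathcal T$ gives \eqref{fejer}. Inequality \eqref{Gam} holds for $v=Fw$, with $\mathcal H(\hat w^k)$ and $\mathcal H(w)$ in place of $H(\hat z^k)$ and $H(v)$. The proofs of Lemma \ref{lemDesc} and of part 1 of Theorem \ref{thmMain} use only these facts, with $\chi^2=\kappa^2+1$. They give the result with $K_0=(\kappa^2+2)\log(\kappa^2+2)$.\hfill$\square$

\end{document}
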